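\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\cl}{\mathrm{cl}}

\title{Can Graph Neural Networks Count Substructures\\ More Cheaply Than Dynamic Programming?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) that count substructures store features on tuples of nodes, and their counting power is usually established by simulating a dynamic program over a tree decomposition of the pattern. We ask, for a given graph, whether any equivariant architecture can store less. We allow arbitrary preprocessing of the graph structure and arbitrary depth, width, update functions and wiring. We assume that replacing each node by boundedly many copies increases the size of the network by a bounded factor. We prove that on every graph, a network that counts a pattern is at least as large, up to logarithmic factors, as a dynamic program that accounts for $99\%$ of the placements of the pattern. On Erd\H{o}s--R\'enyi and random regular graphs of density $n^{-\theta}$, we determine the optimal size up to logarithmic factors, for every attributed pattern and all but finitely many $\theta\in(0,1)$. For unattributed patterns the exponent is a density-weighted treewidth, and an explicit model of constant depth and width attains it. In contrast, $99\%$ cannot be replaced by $100\%$: we construct graphs on which a network that computes pseudoinverses counts a pattern exactly with polynomially fewer tuples than every dynamic program.
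\end{abstract}

\section{Introduction}
Chen, Chen, Villar and Bruna \cite{chen} proposed to compare GNNs by the substructures that they can count. They showed that message passing counts very few patterns, and that networks of order $k$ count all patterns of $k$ nodes. Since the latter store $n^k$ tuples, they also introduced Local Relational Pooling (LRP), which precomputes a sparse set of tuples from the graph, and tested it on Erd\H{o}s--R\'enyi and random regular graphs. Many later architectures pursue the same goal of counting more while storing less \cite{tahmasebi,huang,zhou}.

The counting power of several fixed architectures is now understood. Following work on small cases \cite{arvind}, Neuen \cite{neuen} and Lanzinger and Barcel\'o \cite{lanzinger} showed that the order of the Weisfeiler--Lehman (WL) test needed for a count is governed by treewidth. Zhang et al.\ \cite{zhang} obtained analogous characterizations for subgraph GNNs and local higher-order GNNs. In each case the architecture counts exactly what dynamic programming on its tuples can count. These results do not say which architecture is the smallest for a given task. On a sparse graph, a few long tuples can be much cheaper than all short ones.

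Another line of work proves size lower bounds directly. Tahmasebi et al.\ \cite{tahmasebi} bound the number of encoded subgraphs that a pooling model needs, in terms of the complexity of the encoding. Symmetric circuits for homomorphism polynomials are governed by treewidth when every pair of nodes is a potential edge \cite{dps,dwivedi}. On sparse inputs, bounds in terms of submodular width \cite{marx} and entropic width are known for monotone circuits and factorized representations \cite{fan,berkholz}; they concern worst-case instances and models without cancellation. On random graphs, the size of $\mathrm{AC}^0$ circuits that detect a colored pattern is known up to an additive constant in the exponent \cite{lrr,rosenthal}. None of these results determines how large a GNN with unrestricted update functions must be on a given sparse graph.

In this work, we study that question for every pattern. Our contributions are:
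\begin{enumerate}
\item We prove a lower bound that holds on each individual graph. A network of size $M$ that counts a pattern yields a dynamic programming table of size $M\,\mathrm{polylog}\,M$ that accounts for almost all placements of the pattern (Theorem~\ref{thm.every}).
\item We determine the optimal size on random graphs for every pattern, up to logarithmic factors (Theorem~\ref{thm.random}). For unattributed patterns, the exponent is obtained from treewidth by charging a bag its number of nodes minus $\theta$ times its number of edges.
\item We give an explicit model, \emph{Bag Pooling}, that attains this exponent for unattributed patterns with constant depth and width, and is exact on all graphs (Theorem~\ref{thm.bag}).
\item We show that dynamic programming is not always optimal. For a pattern of $11$ nodes and an explicit family of graphs, a network needs polynomially fewer tuples than any table, even one that uses a different tree decomposition for each placement (Theorem~\ref{thm.sep}).
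\end{enumerate}

\section{Framework}
\subsection{Hosts, inputs and two types of counting}
Graphs are finite, simple and undirected, and logarithms are to base $2$. Node and edge features come from finite alphabets, each containing a \emph{blank} symbol. We fix a \emph{pattern} $P$, an attributed graph with $k\ge2$ nodes and no blank features.

A \emph{host} is a graph $G$ without features, with $n$ nodes and $m$ edges. An \emph{input} $X$ on $G$ assigns features to its nodes and edges. We write $\mathsf C(X)$ for either the subgraph-count or the induced-subgraph-count of $P$ in $X$, with blank nodes and edges treated as absent. This convention has no effect on subgraph-counts. We call $P$ \emph{unattributed} if each alphabet has just one non-blank symbol, so that an input marks a subgraph of the host.

A \emph{quotient} of an attributed graph is obtained by merging nodes with equal features, provided that no loop arises and merged edges have equal features. For the subgraph-count, let $\Q$ be the set of quotients of $P$, including $P$. For the induced-subgraph-count, let $\Q$ be the set of quotients of all graphs obtained from $P$ by adding non-blank edges. A \emph{placement} of a graph $F$ in $G$ is a map $V(F)\to V(G)$ that preserves edges, regardless of features. We write $\hom(F,X)$ for the number of placements that also preserve features. Then $\mathsf C$ is a linear combination of the functions $\hom(F,\cdot)$ with $F\in\Q$ (Appendix~\ref{app.basic}).

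\subsection{Lifted networks and their cost}
As in \cite{jogl}, we view a higher-order GNN as message passing on an auxiliary graph.

\begin{definition}
A \emph{lifting} of a host $G$ is a finite directed graph, whose nodes and edges are called \emph{cells} and \emph{wires} and carry arbitrary labels. It has an output cell, and one input cell for each node and each edge of $G$. The group $\mathrm{Aut}(G)$ must act on the lifting by label-preserving automorphisms that fix the output cell and move the input cells as they move the nodes and edges. The \emph{size} of a lifting is its number of cells.
\end{definition}

On an input $X$, the initial state $s^0_X(z)$ of an input cell $z$ is its feature, and that of any other cell is $0$. A \emph{network} applies finitely many updates
\[
s^{t+1}_X(z)=U_t\Big(\mathrm{label}(z),\ s^t_X(z),\ \{\!\{(\mathrm{label}(z'\to z),\,s^t_X(z')) : z'\to z\}\!\}\Big)
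\]
and returns the state of the output cell. The states and the functions $U_t$ are unrestricted, and wires are free. This covers invariant graph networks, subgraph GNNs, LRP, and attention with equivariant structural encodings. A layer that multiplies two matrices is modeled with one cell per scalar product. Following \cite{chen}, we define counting through discrimination.

\begin{definition}
A lifting of $G$ \emph{counts} $P$ if, for any inputs $X,X'$ on $G$ with $\mathsf C(X)\ne\mathsf C(X')$, some network on the lifting returns different outputs on $X$ and $X'$.
\end{definition}

If $G$ is asymmetric, a lifting may name all its nodes and let the output cell read the entire input. To rule this out, let $G^{(c)}$ be obtained from $G$ by replacing each node with a \emph{fiber} of $c$ non-adjacent copies, and each edge with a complete bipartite graph. We fix any constant $c\ge c_0$, where $c_0$ depends only on the counting task and is specified in Appendix~\ref{app.central}.

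\begin{definition}
$\cost(G)$ is the smallest size of a lifting of $G^{(c)}$ that counts $P$.
\end{definition}

An \emph{architecture} assigns a lifting to every host, and counts $P$ if all these liftings do. It is \emph{stable} if, for each $c$, its size on $G^{(c)}$ is at most a constant times its size on $G$. Thus \emph{every stable architecture that counts $P$ has size $\Omega(\cost(G))$ on $G$ itself.}

\begin{remark}
Suppose that the cells are all tuples of bounded length in which prescribed pairs are adjacent, or lie within a prescribed distance. Such a tuple of $G^{(c)}$ projects to such a tuple of $G$, so the architecture is stable. This includes $k$-WL, egonet-based and distance-restricted models, and LRP with repeated nodes allowed.
\end{remark}

\subsection{Dynamic programs}
A \emph{tree decomposition} of $F$ is a tree of \emph{bags} $B\subseteq V(F)$, such that every node and every edge lies in a bag and the bags containing any given node form a subtree. For a real function $h$ on the subsets of $V(F)$, put
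\[
\wid(F,h)=\min_{\text{tree decompositions of }F}\ \max_{\text{bags }B}\ h(B).
\]
A \emph{table} for $F$ in $G$ is a set of pairs $(B,y)$ with $B\subseteq V(F)$ and $y:B\to V(G)$. It \emph{serves} a placement $x$ if $F$ has a tree decomposition such that $(B,x|_B)$ is in the table for every bag $B$. The decomposition may depend on $x$, as it does in algorithms that separate nodes of high and low degree.

\begin{definition}
$\tau_\eta(F,G)$ is the smallest size of a table that serves at least a fraction $1-\eta$ of the placements of $F$ in $G$, and $\tau_\eta(G)=\sum_{F\in\Q}\tau_\eta(F,G)$.
\end{definition}

Constants in asymptotic notation may depend on the counting task, on $c$ and on $\theta$.

\section{Substructure counting on arbitrary graphs}
Our first result says that no network improves on dynamic programming for the bulk of the placements.

\begin{theorem}\label{thm.every}
There is a constant $C$ such that, for every host $G$ and every $\eta\in(0,1)$,
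\[
\tau_\eta(G)\le C\eta^{-C}\,\cost(G)\,\log^k\cost(G).
\]
\end{theorem}

The proof is in Appendix~\ref{app.every}. In the other direction, Appendix~\ref{app.basic} shows that a table for all placements suffices on asymmetric hosts.

\begin{proposition}\label{prop.table}
If $G$ has no nontrivial automorphism, then $\cost(G)=O(n+m+\tau_0(G))$.
\end{proposition}

Every tree decomposition of a clique has a bag containing all its nodes, and one cell per placement counts cliques on any host. Hence we have

\begin{corollary}
If $P$ is a $k$-clique, then on every host, $\cost(G)$ equals $n+m$ plus the number of $k$-cliques of $G$, up to a factor $O(\log^k n)$.
\end{corollary}

One might try to prove Theorem~\ref{thm.every} by finding a tree decomposition among the tuples that the network stores. Section~\ref{sec.sep} shows that there need not be one. Instead, we compare how much information cells and bags contain.

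A \emph{separation} of $F$ is a pair $(A_1,A_2)$ with $A_1\cup A_2=V(F)$ and no edge between $A_1\setminus A_2$ and $A_2\setminus A_1$. Its \emph{separator} is $A_1\cap A_2$. A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We call it \emph{Markov} on $F$ if every separation satisfies
\begin{equation}\label{eq.markov}
h(A_1\cap A_2)=h(A_1)+h(A_2)-h(V(F)).
\end{equation}
All our lower bounds on the cost rest on the following lemma, proved in Appendix~\ref{app.central}.

\begin{lemma}\label{lem.central}
Suppose that a lifting of $G^{(c)}$ with $M$ cells counts $P$. Then each cell $z$ has a \emph{footprint} $\fp(z)\subseteq V(G)$ of at most $2\log M$ nodes, with the following property. For every $F\in\Q$, every placement $x$ of $F$ in $G$ and every Markov polymatroid $h$ on $F$, some cell $z$ satisfies
\[
h\big(x^{-1}(\fp(z))\big)\ge\wid(F,h).
\]
\end{lemma}

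To obtain Theorem~\ref{thm.every}, we choose a different $h$ for each placement $x$, so that $h(B)$ measures how unlikely it is that a random placement agrees with $x$ on $B$.

\section{Substructure counting on random graphs}
Fix $\theta\in(0,1)$ that is not a fraction $i/j$ with $i\le k$ and $j\le\binom k2$. Let $G_n$ be either the Erd\H{o}s--R\'enyi graph $G(n,n^{-\theta})$ or a uniformly random $d$-regular graph with $d\sim n^{1-\theta}$. For a graph $Q$ and a set $B\subseteq V(Q)$ that spans $e_Q(B)$ edges, put
\[
\delta_Q(B)=|B|-\theta\,e_Q(B),\qquad \lambda_Q(B)=\min_{B\subseteq B'\subseteq V(Q)}\delta_Q(B').
\]
These functions are standard in the study of sparse random graphs \cite{shelah,lrr}. The expected number of copies of $Q[B]$ in $G_n$ is of order $n^{\delta_Q(B)}$. Call $Q$ \emph{sparse} if $\delta_Q(B)>0$ for all nonempty $B$.

A \emph{folding} of $F$ is a placement $\rho$ of $F$ in a sparse graph $Q$ that is surjective on nodes and on edges. Its \emph{profile} is $h_\rho(B)=\lambda_Q(\rho(B))$. Define
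\[
\omega=\max\Big(\{2-\theta\}\cup\{\wid(F,h_\rho): F\in\Q,\ \rho\text{ a folding of }F\}\Big).
\]

\begin{theorem}\label{thm.random}
For every pattern and both types of counting, with probability $1-o(1)$,
\[
\Omega\big(n^{\omega}/\log^{k+1}n\big)\le\cost(G_n)\le O\big(n^{\omega}\log n\big).
\]
In particular, every stable architecture that counts $P$ has size at least $n^{\omega-o(1)}$ on $G_n$.
\end{theorem}

We give the proof in Appendix~\ref{app.random}. Here the rare placements matter as well. The main step shows that the profile of any folding is dominated by the profile of a folding that is Markov. Without features, the exponent has a simpler form (Appendix~\ref{app.bag}).

\begin{corollary}\label{cor.plain}
If $P$ is unattributed, then $\omega$ is the maximum of $2-\theta$ and of the numbers
\[
\wid(Q,\delta_Q)=\min_{\text{tree decompositions of }Q}\ \max_{\text{bags }B}\ \big(|B|-\theta\,e_Q(B)\big)
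\]
over all sparse $Q\in\Q$.
\end{corollary}

As $\theta\to0$, this tends to one plus the largest treewidth in $\Q$, provided that $P$ has an edge. This limit is the WL order found in \cite{neuen,lanzinger}. Table~\ref{tab} lists some exponents at other densities. For $6$-cycles at $\theta=0.7$, for example, the optimal size is $n^{1.8+o(1)}$. In comparison, $3$-WL stores $n^3$ tuples, and LRP on paths of six nodes stores about $n^{2.5}$.

\begin{table}[h]
\centering
\caption{Optimal exponents for subgraph-counts. In each row, $\omega$ is the maximum of $2-\theta$ and the value shown.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Pattern & Value\\
\midrule
$3$-star & $2-\theta$\\
triangle, tailed triangle, chordal $4$-cycle & $3-3\theta$\\
$4$-clique & $4-6\theta$\\
$4$-cycle & $\min(3-2\theta,\ 4-4\theta)$\\
$5$-cycle & $\min(3-\theta,\ 4-3\theta,\ 5-5\theta)$\\
$6$-cycle & $\min(3-\theta,\ 4-3\theta,\ 6-6\theta)$\\
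\bottomrule
\end{tabular}
\end{table}

\section{Bag Pooling}
The upper bound in Theorem~\ref{thm.random} uses wide states. For unattributed patterns we can avoid them. Like LRP, the following model pools over precomputed tuples, but it chooses their shapes according to the density.

Call two nodes of a host \emph{twins} if they have the same neighbors; in particular, every node is its own twin. The \emph{type} of a map $y$ into the host is the partition of its domain in which $u$ and $v$ share a block exactly when $y(u)$ and $y(v)$ are twins.

For every $F\in\Q$ and every partition $\pi$ of $V(F)$ into independent sets, fix a tree decomposition of the quotient $Q=F/\pi$. If $Q$ is sparse, take one that attains $\wid(Q,\delta_Q)$. Otherwise take a single bag. Replacing each bag $B$ by the union $\hat B$ of its blocks gives a tree decomposition of $F$. The model stores the tuples in
\[
R_{F,\pi,B}=\{\text{placements of }F[\hat B]\text{ of type }\pi|_{\hat B}\}.
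\]
It runs the sum-product recursion along each decomposition and returns a fixed linear combination of the results. We call this model \emph{Bag Pooling}. Its lifting can be computed in polynomial time.

\begin{theorem}\label{thm.bag}
Let $P$ be unattributed. Bag Pooling is stable, and one network of constant depth and width computes $\mathsf C(X)$ on every input of every host. On $G_n$ it has $O(n^\omega\log n)$ cells and wires with probability $1-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app.bag}. Thus, on random graphs, unlimited depth, width and wiring save at most logarithmic factors over this model.

\section{Counting without tree decompositions}\label{sec.sep}
The results so far suggest that Theorem~\ref{thm.every} might hold with $\tau_0$ in place of $\tau_\eta$. This is false.

\begin{theorem}\label{thm.sep}
There are an attributed pattern with $11$ nodes and hosts $H_q$, indexed by the powers of two $q\ge2$, such that for its subgraph-count
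\[
\cost(H_q)=O(q^{424})\qquad\text{and}\qquad\tau_0(H_q)\ge q^{425}.
\]
The upper bound also holds for the number of wires.
\end{theorem}

The idea is already visible for a pentagon with nodes $1,\dots,5$. If $A_{uv}$ is the matrix of admissible edges between candidates for $u$ and $v$, the count is $\mathrm{tr}(A_{51}A_{12}A_{23}A_{34}A_{45})$. Write $A=A_{23}$, and let $\varphi$ be a polynomial with $\varphi(\mu)=1/\mu$ at every nonzero eigenvalue $\mu$ of $A^\top A$. Then $\varphi(A^\top A)A^\top$ is the pseudoinverse of $A$, so $A\varphi(A^\top A)A^\top A=A$, and the count equals
\begin{equation}\label{eq.pinv}
\mathrm{tr}\Big(\big[A_{51}(A_{12}A)\big]\ \varphi(A^\top A)A^\top\ \big[(AA_{34})A_{45}\big]\Big).
\end{equation}
The first bracket needs the triples $123$ and $135$, and the second needs $234$ and $245$. Multiplying the second bracket repeatedly by $A^\top$ and $A$ needs only $235$. These five triples contain no tree decomposition of the pentagon. The computation uses the edge $23$ twice and then cancels one use.

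In Appendix~\ref{app.sep} we build hosts in which these triples are the cheap ones for a rare class of placements. An error-correcting code ensures that all other placements have a cheap tree decomposition.

\section{Conclusions}
We have compared equivariant networks with dynamic programming one graph at a time. Dynamic programming is optimal for almost all placements on every graph, and for exact counting on random graphs, where we obtain the exponent for every pattern. It can be beaten on graphs whose cost is dominated by rare placements.

Our measure of cost is the number of cells, not the number of arithmetic operations. Proposition~\ref{prop.table} and Theorem~\ref{thm.sep} use wide states, although for distinguishing two given inputs these can be replaced by the $O(\log n)$-bit colors of color refinement on the lifting. Our lower bounds do not cover models that choose their cells from the features, or that separate twins by random identifiers. It remains open to describe $\cost(G)$ exactly on all hosts, and to find how large the gap in Theorem~\ref{thm.sep} can be.

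\begin{thebibliography}{99}\small
\bibitem{anderson} M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. \emph{Theory Comput. Syst.}, 2017.
\bibitem{arvind} V. Arvind, F. Fuhlbr\"uck, J. K\"obler and O. Verbitsky. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. \emph{J. Comput. Syst. Sci.}, 2020.
\bibitem{baldwin} J. Baldwin and S. Shelah. Randomness and semigenericity. \emph{Trans. Amer. Math. Soc.}, 1997.
\bibitem{berkholz} C. Berkholz and H. Vinall-Smeeth. Factorised representations of join queries: tight bounds and a new dichotomy. arXiv:2503.20438.
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.
\bibitem{chen} Z. Chen, L. Chen, S. Villar and J. Bruna. Can graph neural networks count substructures? \emph{NeurIPS}, 2020.
\bibitem{cdm} R. Curticapean, H. Dell and D. Marx. Homomorphisms are a good basis for counting small subgraphs. \emph{STOC}, 2017.
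\bibitem{dps} A. Dawar, B. Pago and T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. \emph{ITCS}, 2026.
\bibitem{richerby} A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. \emph{CSL}, 2007.
\bibitem{dudek} A. Dudek, A. Frieze, A. Ruci\'nski and M. \v{S}ileikis. Embedding the Erd\H{o}s--R\'enyi hypergraph into the random regular hypergraph and Hamiltonicity. \emph{J. Combin. Theory B}, 2017.
\bibitem{dwivedi} P. Dwivedi, B. Pago and T. Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. arXiv:2601.09343.
\bibitem{fan} A. Fan, P. Koutris and H. Zhao. Tight bounds of circuits for sum-product queries. \emph{PODS}, 2024.
\bibitem{hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{huang} Y. Huang, X. Peng, J. Ma and M. Zhang. Boosting the cycle counting power of graph neural networks with I$^2$-GNNs. \emph{ICLR}, 2023.
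\bibitem{jogl} F. Jogl, M. Thiessen and T. G\"artner. Expressivity-preserving GNN simulation. \emph{NeurIPS}, 2023.
\bibitem{ksv1} J. H. Kim, B. Sudakov and V. Vu. On the asymmetry of random regular graphs and random graphs. \emph{Random Struct. Algorithms}, 2002.
\bibitem{ksv2} J. H. Kim, B. Sudakov and V. Vu. Small subgraphs of random regular graphs. \emph{Discrete Math.}, 2007.
\bibitem{lanzinger} M. Lanzinger and P. Barcel\'o. On the power of the Weisfeiler-Leman test for graph motif parameters. \emph{ICLR}, 2024.
\bibitem{lrr} Y. Li, A. Razborov and B. Rossman. On the $\mathrm{AC}^0$ complexity of subgraph isomorphism. \emph{SIAM J. Comput.}, 2017.
\bibitem{lovasz} L. Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem{marx} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM}, 2013.
\bibitem{mazoit} F. Mazoit. A simple proof of the tree-width duality theorem. Preprint, 2013.
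\bibitem{neuen} D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. \emph{STACS}, 2024.
\bibitem{roberson} D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. Preprint, 2022.
\bibitem{rosenthal} G. Rosenthal. Beating treewidth for average-case subgraph isomorphism. arXiv:1902.06380.
\bibitem{seymour} P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory B}, 1993.
\bibitem{shelah} S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. \emph{J. Amer. Math. Soc.}, 1988.
\bibitem{tahmasebi} B. Tahmasebi, D. Lim and S. Jegelka. Counting substructures with higher-order graph neural networks: possibility and impossibility results. arXiv:2012.03174.
\bibitem{zhang} B. Zhang, J. Gai, Y. Du, Q. Ye, D. He and L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. \emph{ICLR}, 2024.
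\bibitem{zhou} J. Zhou, J. Feng, X. Wang and M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Homomorphism counts and dynamic programs}\label{app.basic}
The expansion in the following lemma is standard \cite{lovasz,cdm}.

\begin{lemma}\label{lem.expand}
We have $\mathsf C=\sum_{F\in\Q}\alpha_F\hom(F,\cdot)$, with the sum taken over isomorphism classes. Every $Q\in\Q$ is a subgraph of some $F$ with $\alpha_F\neq0$ that has a placement in $Q$ fixing all nodes of $Q$.
\end{lemma}
\begin{proof}
By M\"obius inversion, the number of injective feature-preserving placements of $P$ is $\sum_\pi\mu(\pi)\hom(P/\pi,\cdot)$. Here $\pi$ ranges over the partitions that define a quotient, and $\mu(\pi)$ is nonzero with sign $(-1)^{k-|\pi|}$. Isomorphic quotients therefore do not cancel. Dividing by $|\mathrm{Aut}(P)|$ settles the subgraph-count, with $F=Q$.

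For the induced-subgraph-count, inclusion--exclusion on the non-edges gives a sum of such expressions over the supergraphs $P'$ of $P$, with signs $(-1)^{|E(P')|-|E(P)|}$. Proper quotients have fewer than $k$ nodes, so each $P'$ receives a nonzero coefficient. Given $Q=P'/\pi$, define $F$ on $V(P)$ by joining two nodes whenever their blocks are adjacent in $Q$, with the same edge feature. Then $F$ is a supergraph of $P$. One node from each block spans a copy of $Q$, and merging the blocks maps $F$ onto this copy.
\end{proof}

We will use the sum-product recursion in the following form. Let $(B_t)$ be a rooted tree decomposition of $F$, and let $R_t$ be a set of placements of $F[B_t]$. Create a cell for each $y\in R_t$, and for each restriction of $y$ to the intersection with a neighboring bag. The cell of $y$ reads the input cells of its nodes and edges and checks their features. It multiplies the resulting bit by the values of its restrictions toward the children of $t$, and sends the product to its restriction toward the parent, which adds up what it receives. The sum over the root cells is
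\begin{equation}\label{eq.dp}
\#\{\text{feature-preserving placements }x\text{ of }F:\ x|_{B_t}\in R_t\text{ for all }t\}.
\end{equation}
This takes constant depth and width, and $O(\sum_t|R_t|)$ cells and wires besides the input and output cells.

\begin{proof}[Proof of Proposition~\ref{prop.table}]
An asymmetric $G$ has no distinct twins. Every automorphism of $G^{(c)}$ therefore permutes the fibers, induces an automorphism of $G$, and so preserves each fiber. For every $F\in\Q$, take a smallest table serving all placements and close it under restriction. For each entry $(B,y)$, create cells for the $c^{|B|}$ maps $B\to V(G^{(c)})$ that project to $y$, and label them $(F,B,y)$. Wire each cell to and from its restrictions, from its input cells, and to the output cell. This is a lifting of the stated size.

Give the states one coordinate for each pair $(F,x)$, where $x$ is a placement of $F$ in $G$. In that coordinate, run \eqref{eq.dp} on a decomposition that serves $x$, using the cells that project to restrictions of $x$. This counts the feature-preserving placements that project to $x$. Summing over $x$ gives $\hom(F,X)$, and Lemma~\ref{lem.expand} gives $\mathsf C(X)$.
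\end{proof}

\section{Proof of Lemma~\ref{lem.central} (some cell is as informative as a bag)}\label{app.central}
Two sets of nodes \emph{touch} if they intersect or are joined by an edge. A \emph{bramble} is a nonempty family of nonempty connected sets that pairwise touch. We first define footprints. We then show that every bramble is hit by a footprint, and finally construct a bramble from $h$.

\subsection{Footprints}
Footprints play the role of supports in symmetric circuits \cite{anderson}. Number the nodes of $G$ by $1,\dots,n$, and let $\Gamma_v$ be the alternating group on the fiber of $v$. The group $\Gamma=\prod_v\Gamma_v$ acts on the cells. Define
\[
\fp(z)=\{v:\ \text{some element of }\Gamma_v\text{ moves }z\}.
\]
Each $\Gamma_v$ is normal in $\Gamma$, so $\fp(\sigma z)=\fp(z)$ for all $\sigma\in\Gamma$. We take $c_0\ge6$, so that $\Gamma_v$ is generated by its commutators.

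\begin{lemma}\label{lem.fp}
$|\fp(z)|\le2\log M$.
\end{lemma}
\begin{proof}
The stabilizer $H$ of $z$ has index at most $M$ in $\Gamma$. Let $H_v$ be the projection of $H\cap\prod_{u\le v}\Gamma_u$ to $\Gamma_v$. Then $|H|=\prod_v|H_v|$, so $H_v\ne\Gamma_v$ for at most $\log M$ nodes $v$. The same holds for the projections $H'_v$ of $H\cap\prod_{u\ge v}\Gamma_u$.

Suppose that $H_v=H'_v=\Gamma_v$. Given $a,b\in\Gamma_v$, choose elements of the two intersections that project to $a$ and $b$. Their commutator is $[a,b]$ in coordinate $v$ and trivial elsewhere. Hence $\Gamma_v\le H$, and $v\notin\fp(z)$.
\end{proof}

\subsection{Footprints hit brambles}
The next argument uses the graphs of Cai, F\"urer and Immerman \cite{cfi}, and moves their twist through connected sets as in \cite{richerby}. The comparison of homomorphism counts is due to Roberson \cite{roberson}, and the use of a product to isolate one term follows \cite{cdm}.

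\begin{lemma}\label{lem.hit}
Let $F\in\Q$, let $x$ be a placement of $F$ in $G$, and let $\mathcal B$ be a bramble of $F$. Then for some cell $z$, the set $\sh(z)=x^{-1}(\fp(z))$ meets every member of $\mathcal B$.
\end{lemma}
\begin{proof}
We may assume that $\alpha_F\ne0$. Otherwise, pass to the larger graph given by Lemma~\ref{lem.expand}, compose $x$ with its map onto $F$, and keep the same bramble.

Suppose that every $\sh(z)$ misses some member. Each node $u$ of $F$ lies in $\sh(z)$ for the input cell $z$ of a node in the fiber of $x(u)$, so some member avoids $u$. Since members touch, no member consists of an isolated node. Thus every node of every member is incident with an edge. Fix an edge $e_0$ with an end in a member.

\emph{The gadget.} For $\varepsilon\in\mathbb F_2^{E(F)}$, define $Y_\varepsilon$ as follows. Its nodes are the pairs $(u,\xi)$, where $u\in V(F)$ and $\xi$ is a binary vector of even weight indexed by the edges at $u$. The nodes $(u,\xi)$ and $(v,\zeta)$ are adjacent if $uv\in E(F)$ and $\xi_{uv}+\zeta_{uv}=\varepsilon_{uv}$. Features are inherited from $F$. We identify an edge with its indicator vector.

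Every feature-preserving placement of $F$ in $Y_\varepsilon$ projects to an endomorphism of $F$. Those over a given endomorphism are the solutions of a linear system over $\mathbb F_2$, whose homogeneous version is the system for $\varepsilon=0$. For the identity and $\varepsilon=e_0$, the sum of all equations reads $0=1$. Therefore $\hom(F,Y_{e_0})<\hom(F,Y_0)$.

For an attributed graph $K$ without blanks, let $W_\varepsilon=(Y_\varepsilon\times K)^{(6)}$. Here the categorical product pairs nodes with equal features and edges with equal features, and copies inherit features. Then
\[
\mathsf C(W_0)-\mathsf C(W_{e_0})=\sum_{F'\in\Q}\alpha_{F'}6^{|V(F')|}\big(\hom(F',Y_0)-\hom(F',Y_{e_0})\big)\hom(F',K).
\]
The coefficient of $\hom(F,K)$ is nonzero, and homomorphism counts from non-isomorphic graphs are linearly independent functions (the argument in \cite{lovasz} applies unchanged with features). Fix $K$, depending only on $F$ and $e_0$, for which the difference is nonzero. We choose $c_0$ to be at least the number of nodes of $W_0$, for all of the finitely many pairs $(F,e_0)$.

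All $W_\varepsilon$ have the same node set. Embed it injectively in $G^{(c)}$, sending the nodes over $u$ into the fiber of $x(u)$. Edges of $W_\varepsilon$ become edges of $G^{(c)}$. Let $X_\varepsilon$ be the input that has the features of $W_\varepsilon$ on this copy and is blank elsewhere. Then $\mathsf C(X_0)\ne\mathsf C(X_{e_0})$.

\emph{Switches.} Let $e,e'$ be edges at $u$. Adding $e+e'$ to $\xi$ in all nodes over $u$ maps $X_\varepsilon$ to $X_{\varepsilon+e+e'}$. This permutation is repeated on six copies, so it is even and belongs to $\Gamma_{x(u)}$. It therefore fixes every cell $z$ with $u\notin\sh(z)$. Composing such permutations along a path gives:
\begin{quote}
$(*)$ If $J$ is connected and $e,e'$ each have an end in $J$, then some $\sigma\in\Gamma$ maps $X_{e'}$ to $X_e$ and fixes every cell $z$ with $\sh(z)\cap J=\emptyset$.
\end{quote}

\emph{Indistinguishability.} Fix any network. We prove by induction on $t$ that
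\begin{equation}\label{eq.ind}
s^t_{X_0}(z)=s^t_{X_e}(z)\quad\text{whenever $J\in\mathcal B$ is disjoint from $\sh(z)$ and $e$ has an end in $J$.}
\end{equation}
For $t=0$ and $e=uv$, the two inputs differ only on edges between the fibers of $x(u)$ and $x(v)$. The input cell $z$ of such an edge has $u,v\in\sh(z)$, so \eqref{eq.ind} makes no claim about it.

For the inductive step, fix $z,J,e$, and group the in-neighbors $z'$ of $z$ according to $\sh(z')$. For one group, choose $J'\in\mathcal B$ disjoint from this common set. As $J$ and $J'$ touch, some edge $e'$ has an end in $J$ and an end in $J'$, possibly the same end. Take $\sigma$ from $(*)$. It fixes $z$ and preserves footprints, so it permutes the group and preserves the labels of its wires to $z$. By the inductive hypothesis for $J'$ and by equivariance,
\[
s^t_{X_0}(z')=s^t_{X_{e'}}(z')=s^t_{X_e}(\sigma z').
\]
Thus each group sends $z$ the same multiset on $X_0$ and on $X_e$. The previous state of $z$ also agrees, which proves \eqref{eq.ind} for $t+1$.

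The output cell has an empty footprint. By \eqref{eq.ind}, no network distinguishes $X_0$ from $X_{e_0}$, although the lifting counts $P$. This is a contradiction.
\end{proof}

\subsection{Brambles from Markov polymatroids}
For $h(B)=|B|$, the next lemma is the duality theorem of Seymour and Thomas \cite{seymour}. We adapt Mazoit's proof \cite{mazoit}, with \eqref{eq.markov} in place of Menger's theorem.

\begin{lemma}\label{lem.dual}
Let $h$ be a Markov polymatroid on $F$ and $0\le\gamma<\wid(F,h)$. Then $F$ has a bramble such that every set $B$ with $h(B)\le\gamma$ misses some member.
\end{lemma}
\begin{proof}
Put $U=V(F)$. If $(A_1,A_2)$ and $(C_1,C_2)$ are separations, then so are $(A_1\cap C_1,A_2\cup C_2)$ and $(A_1\cup C_1,A_2\cap C_2)$. Write $S'$ and $S''$ for the separators of the last two. Applying \eqref{eq.markov} four times and submodularity twice gives
\begin{equation}\label{eq.uncross}
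h(S')+h(S'')\le h(A_1\cap A_2)+h(C_1\cap C_2).
\end{equation}

Call $B$ \emph{light} if $h(B)\le\gamma$, and \emph{heavy} otherwise. Call a tree decomposition \emph{partial} if each heavy bag is a leaf with a light neighbor. The \emph{petal} of a heavy leaf is its bag minus the neighboring bag. Petals are nonempty by monotonicity, and petals of different leaves are disjoint. Every partial decomposition has a petal, because $\gamma<\wid(F,h)$.

Let $\mathcal A$ be inclusion-minimal among the upward-closed families of nonempty subsets of $U$ that contain a petal of every partial decomposition. We claim that its members pairwise touch.

Suppose that $J_1,J_2\in\mathcal A$ do not touch. We may take both to be minimal members. Then $\mathcal A\setminus\{J_i\}$ is upward closed, so some partial decomposition $\mathcal D_i$ has $J_i$ as its only petal in $\mathcal A$. Choose a separation $(A_1,A_2)$ with $J_1\cap A_2=J_2\cap A_1=\emptyset$ whose separator $S$ minimizes $h(S)$. Such separations exist; one is $(J_1\cup N(J_1),U\setminus J_1)$.

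Delete the leaf of $J_1$ from $\mathcal D_1$, and root the remaining tree at its neighbor. Let $D_t$ be the union of the bags at $t$ and below, and set
\[
B'_t=(B_t\cap A_2)\cup(S\cap D_t).
\]
These sets form a tree decomposition of $F[A_2]$ whose root contains $S$: we have restricted the bags to $A_2$, and extended the subtree of each node of $S$ up to the root.

Apply \eqref{eq.uncross} with $(C_1,C_2)=((U\setminus D_t)\cup B_t,\ D_t)$. Its separator is $B_t$, and $S''=B'_t$. Since $J_1\cap D_t=\emptyset$, the separation $(A_1\cap C_1,A_2\cup C_2)$ was a candidate in the choice of $S$. Hence $h(S')\ge h(S)$, and so $h(B'_t)\le h(B_t)$. In particular, light bags stay light. If $B'_t$ is heavy, then $t$ is a heavy leaf of $\mathcal D_1$ and $B'_t=B_t\cap A_2$. Its new petal is contained in its old one, and therefore is not in $\mathcal A$.

In the same way, $\mathcal D_2$ gives a decomposition of $F[A_1]$ whose root is light and contains $S$. Joining the two roots yields a partial decomposition of $F$ with no petal in $\mathcal A$. This contradiction proves the claim.

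Finally, let $B$ be light; for instance, $B=\emptyset$ is. The star with center $B$ and leaves $B\cup J$, for the components $J$ of $F-B$, is a partial decomposition. So some such component lies in $\mathcal A$. The connected members of $\mathcal A$ form the required bramble.
\end{proof}

To prove Lemma~\ref{lem.central}, put $\gamma=\max_z h(\sh(z))$. If $\gamma<\wid(F,h)$, then Lemma~\ref{lem.dual} contradicts Lemma~\ref{lem.hit}. The bound on the footprints is Lemma~\ref{lem.fp}.\hfill$\square$

\section{Proof of Theorem~\ref{thm.every} (a small network yields a small table)}\label{app.every}
Fix $F\in\Q$ with at least one placement, and a lifting of $G^{(c)}$ with $M=\cost(G)$ cells that counts $P$. Call a pair $(B,y)$ \emph{visible} if $y(B)$ lies in a footprint. The number of visible pairs is at most
\begin{equation}\label{eq.visible}
N=2^kM(2\log M)^k.
\end{equation}

For a placement $x$, let $p_B(x)$ be the fraction of placements that agree with $x$ on $B$, and put $i_x(B)=-\log p_B(x)$. The function $i_x$ is monotone and vanishes at $\emptyset$. It also satisfies \eqref{eq.markov}, because the two sides of a uniformly random placement are independent given its values on the separator.

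It need not be submodular, but it usually comes close. For uniformly random $x$ and any sets $A,B$,
\[
\mathbb E\left[\frac{p_A\,p_B}{p_{A\cup B}\,p_{A\cap B}}\right]=\sum\frac{p_A\,p_B}{p_{A\cap B}}\le1.
\]
The sum runs over the restrictions of placements to $A\cup B$. Its terms are probabilities under the distribution that samples the values on $A$ and on $B$ independently given those on $A\cap B$. Put $t=\log(2\cdot4^k/\eta)$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$,
\begin{equation}\label{eq.almost}
i_x(A\cup B)+i_x(A\cap B)\le i_x(A)+i_x(B)+t\qquad\text{for all }A,B.
\end{equation}

Hoffman's theorem \cite{hoffman} states that every feasible finite system of linear inequalities has a constant $\kappa$ such that any point violating each inequality by at most $t$ is within $\ell_\infty$-distance $\kappa t$ of a solution. The Markov polymatroids on $F$ are the solutions of such a system. So if \eqref{eq.almost} holds, there is a Markov polymatroid $h_x$ with $\|h_x-i_x\|_\infty\le\kappa t$, where $\kappa$ depends only on $F$.

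Put $L=\log(2N/\eta)$. By a union bound over the visible pairs, the probability that $x$ has a visible restriction $(B,x|_B)$ with $i_x(B)>L$ is at most $N2^{-L}=\eta/2$. Hence a fraction at least $1-\eta$ of the placements satisfy \eqref{eq.almost} and have $i_x(x^{-1}(\fp(z)))\le L$ for every cell $z$. For each of them, Lemma~\ref{lem.central} gives $\wid(F,h_x)\le L+\kappa t$, and thus $\wid(F,i_x)\le L+2\kappa t$.

All these placements are served by the table of all pairs $(B,y)$ that have probability at least $2^{-L-2\kappa t}$. This table has at most $2^k2^{L+2\kappa t}=O(\eta^{-1-2\kappa}M\log^kM)$ entries. Summing over $F\in\Q$ finishes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm.random} (the exponent on random graphs)}\label{app.random}
We write ``whp'' for ``with probability $1-o(1)$''. We use three known properties of $G_n$.
\begin{enumerate}
\item[(R1)] For fixed $j$, any given $j$ pairs of nodes are all edges with probability $O(n^{-\theta j})$.
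\item[(R2)] $G_n$ can be coupled with $G'\sim G(n,n^{-\theta}/2)$ so that $G'\subseteq G_n$ whp.
\item[(R3)] $G_n$ has no nontrivial automorphism whp.
\end{enumerate}
The first two are immediate for Erd\H{o}s--R\'enyi graphs, and are proved for regular graphs in \cite{ksv2} and \cite{dudek}. For (R3) in both models, see \cite{ksv1}.

\subsection{Upper bound}
By the choice of $\theta$, a graph $Q$ with at most $k$ nodes that is not sparse has a set $B$ with $\delta_Q(B)<0$. Thus (R1) and Markov's inequality show that whp, for all $Q$ with at most $k$ nodes:
\begin{enumerate}
\item[(a)] if $Q$ is not sparse, it has no injective placement in $G_n$;
\item[(b)] each $Q[B]$ has at most $n^{\delta_Q(B)}\log n$ injective placements in $G_n$.
\end{enumerate}
By (a), every placement $x$ of $F\in\Q$ has the form $y\circ\rho$, where $\rho$ is a folding onto some $Q$ and $y$ is injective. The restriction $x|_B$ is determined by $\rho$ and by the values of $y$ on a superset of $\rho(B)$ that attains $\lambda_Q(\rho(B))$. By (b), it takes at most $n^{h_\rho(B)}\log n$ values for each $\rho$. Using an optimal decomposition for each folding gives $\tau_0(G_n)=O(n^\omega\log n)$. Now apply (R3) and Proposition~\ref{prop.table}.

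\subsection{Maximal profiles are Markov}
Fix a sparse graph $Q$ and omit it from subscripts. The function $\delta$ is submodular. Hence the supersets of $B$ that minimize $\delta$ are closed under unions. Let $\cl(B)$ be the largest one, so that $\lambda(B)=\delta(\cl(B))$. We record three consequences of submodularity.
\begin{itemize}
\item If $B\subseteq A$, then $\cl(B)\subseteq\cl(A)$. Indeed, $\delta(\cl A\cap\cl B)\ge\delta(\cl B)$, so $\delta(\cl A\cup\cl B)\le\delta(\cl A)$.
\item For every set $Y$, we have $\delta(Y\cap\cl B)\le\delta(Y)$, because $\delta(Y\cup\cl B)\ge\delta(\cl B)$.
\item The function $\lambda$ is a polymatroid, by submodularity of $\delta$ at $\cl A$ and $\cl B$. Hence so is every profile.
\end{itemize}
The next proof uses free amalgamation over a closed set, as in \cite{baldwin}.

\begin{lemma}\label{lem.amalgam}
For every folding of $F$, there is a folding whose profile is pointwise at least as large and is Markov on $F$.
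\end{lemma}
\begin{proof}
Put $U=V(F)$. Among the foldings whose profile dominates the given one, choose $\rho$, onto $Q$, with $h_\rho(U)$ largest. Let $(A_1,A_2)$ be a separation with separator $A_0$, and put $C_i=\cl(\rho(A_i))$ for $i=0,1,2$. Then $C_0\subseteq C_1\cap C_2$. Form $Q^*$ by gluing disjoint copies of $Q[C_1]$ and $Q[C_2]$ along $Q[C_0]$. Mapping $A_i$ into the $i$th copy by $\rho$ defines a placement $\rho^*$ of $F$ in $Q^*$.

Let $Z\subseteq V(Q^*)$ have traces $Z_i\subseteq C_i$. Since $Z_0=Z_1\cap Z_2\cap C_0$, we have $\delta(Z_0)\le\delta(Z_1\cap Z_2)$. Therefore
\[
\delta_{Q^*}(Z)=\delta(Z_1)+\delta(Z_2)-\delta(Z_0)\ge\delta(Z_1\cup Z_2).
\]
It follows that $Q^*$ is sparse and that $\lambda_{Q^*}(\rho^*(B))\ge h_\rho(B)$ for all $B$.

If $Z\supseteq\rho^*(U)$, then $\delta(Z_1)\ge\delta(C_1)$, and
\[
\delta(Z_2)-\delta(Z_0)\ge\delta(Z_2\cup C_0)-\delta(C_0)\ge\delta(C_2)-\delta(C_0).
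\]
Hence $\lambda_{Q^*}(\rho^*(U))\ge h_\rho(A_1)+h_\rho(A_2)-h_\rho(A_0)$.

Delete the nodes and edges of $Q^*$ outside the image of $\rho^*$. This keeps the graph sparse, cannot decrease $\lambda$, and makes $\rho^*$ a folding. By the choice of $\rho$, we get $h_\rho(U)\ge h_\rho(A_1)+h_\rho(A_2)-h_\rho(A_0)$. Submodularity gives the reverse inequality.
\end{proof}

\subsection{Lower bound}
The input cells alone give $\cost(G_n)=\Omega(n^{2-\theta})$ whp. So assume that $\omega=\wid(F,h_\rho)$ for some $F\in\Q$ and a folding $\rho$ onto $Q$. By Lemma~\ref{lem.amalgam}, we may take $h_\rho$ to be Markov. Put $D=\delta(V(Q))$.

Choose disjoint sets $V_v$ of $\lfloor n/k\rfloor$ nodes, one for each $v\in V(Q)$. Let $\mathcal Y$ be the set of placements $y$ of $Q$ in $G'$ with $y(v)\in V_v$ for all $v$. Then $\mathbb E|\mathcal Y|=\Theta(n^D)$. Two such maps that agree exactly on $B'$ share exactly $e_Q(B')$ edges. Consequently,
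\[
\frac{\mathrm{Var}|\mathcal Y|}{(\mathbb E|\mathcal Y|)^2}=O\Big(\sum_{B'\ne\emptyset}n^{-\delta(B')}\Big)=o(1),
\]
and $|\mathcal Y|=\Theta(n^D)$ whp. Moreover, conditionally on $y\in\mathcal Y$, the expected number of members of $\mathcal Y$ that agree with $y$ on $B$ is
\[
O\Big(\sum_{B'\supseteq B}n^{D-\delta(B')}\Big)=O\big(n^{D-\lambda(B)}\big).
\]
Call $y$ \emph{crowded} if, for some $B$, this number exceeds $n^{D-\lambda(B)}\log n$. The expected number of crowded members is $O(n^D/\log n)$. So whp $\Omega(n^D)$ members are not crowded, and by (R2) they are placements in $G_n$.

On this event, take any lifting of $G_n^{(c)}$ with $M$ cells that counts $P$. Apply Lemma~\ref{lem.central} to $y\circ\rho$ and $h_\rho$. It shows that each $y\in\mathcal Y$ has a set $B\subseteq V(Q)$ with $\lambda(B)\ge\omega$ such that $y(B)$ lies in a footprint. As in \eqref{eq.visible}, there are $O(M\log^kM)$ possible pairs $(B,y|_B)$. Each is shared by at most $n^{D-\omega}\log n$ members that are not crowded. Hence $M\log^kM=\Omega(n^\omega/\log n)$, which gives the bound.\hfill$\square$

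\section{Proofs of Corollary~\ref{cor.plain} and Theorem~\ref{thm.bag} (unattributed patterns)}\label{app.bag}
\begin{proof}[Proof of Corollary~\ref{cor.plain}]
If $P$ is unattributed, the image $Q$ of any folding $\rho$ of $F\in\Q$ is itself in $\Q$. Preimages of the bags of a decomposition of $Q$ form a decomposition of $F$, so $\wid(F,h_\rho)\le\wid(Q,\lambda_Q)$. Equality holds for the identity folding of $Q$. It remains to show that $\wid(Q,\lambda)=\wid(Q,\delta)$ for sparse $Q$. As $\lambda\le\delta$, it suffices to show that the closures of the bags of a tree decomposition again form one.

Let $(A_1,A_2)$ be a separation of $Q$, and put $Z=\cl(A_1\cap A_2)$. Enlarging the sides of a separation gives a separation, and $\delta$ satisfies \eqref{eq.markov}. Thus
\begin{align*}
\delta(Z)&=\delta(Z\cup A_1)+\delta(Z\cup A_2)-\delta(V(Q))\\
&\ge\delta(\cl A_1)+\delta(\cl A_2)-\delta(V(Q))=\delta(\cl A_1\cap\cl A_2),
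\end{align*}
and so $\cl A_1\cap\cl A_2\subseteq Z$. If a bag $B$ lies between bags $B_1$ and $B_2$ in the tree, some separation with separator $B$ has $B_i\subseteq A_i$. Hence $\cl B_1\cap\cl B_2\subseteq\cl B$, as required.
\end{proof}

\begin{proof}[Verification of Table~\ref{tab}]
For the cycle $C_\ell$, we have
\[
\wid(C_\ell,\delta)=\min\big(\ell(1-\theta),\ 1+\lceil\ell/2\rceil(1-\theta),\ 3-\theta\big).
\]
The three upper bounds come from a single bag, two half-cycles, and a fan of triples. Conversely, the bags of any decomposition contain the triangles of some triangulation of the $\ell$-gon. One of these triangles cuts the cycle into arcs of length at most $\ell/2$. A bag containing it is the whole cycle, or induces a path with at least $\lceil\ell/2\rceil$ edges, or induces at least two paths with at least three nodes in total. These cases give the three lower bounds.

A clique must lie in one bag. In all remaining quotients of the listed patterns, each block is an edge, a triangle, a chordal $4$-cycle or a $4$-cycle, and the last occurs only for $C_6$. Decomposing them block by block stays within the stated exponents. Finally, the triangle is a quotient of the tailed triangle and of the chordal $4$-cycle.
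\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.bag}]
The sets $R_{F,\pi,B}$ are invariant under automorphisms of the host, so they define a lifting. Let $N(F,\pi)$ be the number of feature-preserving placements of $F$ of type $\pi$. Twins are non-adjacent, so $\hom(F,X)=\sum_\pi N(F,\pi)$, where $\pi$ ranges over the partitions into independent sets.

By \eqref{eq.dp}, the recursion for $(F,\pi)$ returns the sum of $N(F,\pi')$ over all $\pi'$ that agree with $\pi$ on every $\hat B$. Each block of $\pi$ lies in some $\hat B$. So these partitions are $\pi$ itself and certain coarsenings of $\pi$, which do not depend on the host. The resulting linear system is unitriangular. Inverting it and applying Lemma~\ref{lem.expand} expresses $\mathsf C(X)$ as a fixed linear combination of the outputs of the recursions.

The number of cells and wires is $\Theta(n+m+\sum|R_{F,\pi,B}|)$. Two nodes of $G^{(c)}$ are twins exactly when their projections are. Passing to $G^{(c)}$ therefore multiplies each term by at most $c^k$, which proves stability.

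For the size on $G_n$, choose an integer $a>2/\theta$. By (R1), whp $G_n$ contains no $K_{a,a}$, and whp its minimum degree is at least $a$. Each twin class then has fewer than $a$ nodes. Restricting a member of $R_{F,\pi,B}$ to one node from each block gives an injective placement of $Q[B]$, and this map is at most $a^k$-to-one. By (a) and (b) of Appendix~\ref{app.random}, the set $R_{F,\pi,B}$ is empty if $Q$ is not sparse, and has $O(n^\omega\log n)$ elements otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm.sep} (a network can be smaller than every table)}\label{app.sep}
\subsection{The pattern}
The pattern $P$ has a \emph{rim}, which is a cycle on $1,\dots,5$, a \emph{hub} $o$, and five \emph{spoke nodes} $1',\dots,5'$, where $u'$ is adjacent to $u$ and $o$. All node features are distinct. Hence $\Q=\{P\}$ and $\mathsf C=\hom(P,\cdot)$.

We claim that every endomorphism $f$ of the underlying graph is one of its ten dihedral automorphisms. The graph has no triangle, so $f$ maps $5$-cycles onto $5$-cycles. These are the rim and the five faces $o,u',u,u+1,(u+1)'$. For each rim edge, $f(o)$ is opposite to the image of that edge in some $5$-cycle. Only spoke nodes are opposite to an edge $uu'$, and only rim nodes are opposite to an edge $ou'$. So the rim is not mapped onto a face, and is mapped onto itself. The only node opposite to all five rim edges is $o$. Thus $f(o)=o$ and $f(u')=f(u)'$, which proves the claim.

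\subsection{The hosts}
Put $r=200\log q$. By the Gilbert--Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^r$ with $q^2$ words at pairwise Hamming distance at least $r/4$. For $w\in\{0,1\}^{[r]\times\{0,1\}}$ and $b\in\{0,1\}^r$, write $w[b]=(w_{i,b_i})_{i\in[r]}$, and let $\bar b$ be the complement of $b$.

The host has one part for each node of $P$. The part of $o$ consists of the $q^{400}$ arrays $w$. The part of any other node consists of all tuples with the following entries:
\begin{itemize}
\item a private index in $[q^a]$, where $a$ is given in the table below;
\item for the rim nodes, an index $g\in[q^{19}]$;
\item for $1,1',3,3'$, a codeword $b\in\mathcal C$;
\item for $1'$ and $3'$, a string $y\in\{0,1\}^r$.
\end{itemize}
\[
\begin{array}{c|cccccccccc}
\text{node}&1&2&3&4&5&1'&2'&3'&4'&5'\\\hline
a&1&1&0&2&2&2&4&3&3&3
\end{array}
\]
Edges run only between the parts of adjacent nodes of $P$. Along the rim, two tuples are adjacent if they have the same $g$. Along $11'$ and $33'$, they are adjacent if they have the same $b$. Along $o1'$ the condition is $y=w[b]$, and along $o3'$ it is $y=w[\bar b]$. All other pairs of adjacent parts are completely joined.

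This graph has minimum degree at least two. To obtain $H_q$, attach to its nodes pairwise non-isomorphic rooted trees of size $O(\log q)$ without nontrivial automorphisms. For example, take a path of length $j+2$ from the root, with $j=O(\log q)$, and add leaves at a subset of its first $j$ inner nodes. The original graph is the $2$-core of $H_q$, so $H_q$ is asymmetric. It has $O(q^{404})$ nodes and edges.

The host is triangle-free and every edge of $P$ lies on a $5$-cycle, so placements avoid the trees. By the claim above, each placement sends every node to its own part after composition with an automorphism of the underlying graph of $P$. This only permutes the roles of the nodes, so at the price of a factor ten we consider just the placements that respect the parts.

Such a placement is specified freely by $w$, $g$, the private indices, and the codewords $b_1,b_3$ of the nodes $1$ and $3$. Call it \emph{special} if $b_1=b_3$. Put $N=q^{419}$, the number of pairs $(w,g)$. For $B\subseteq V(P)$, let $\nu(B)$ be the sum of the exponents $a$ over $B\setminus\{o\}$, plus $2$ if $B$ meets $\{1,1',3,3'\}$. If $B$ contains $o$ and a rim node, then\begin{equation}\label{eq.nu}
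\text{special placements have exactly $Nq^{\nu(B)}$ restrictions to $B$, all equally frequent.}
\end{equation}
The same holds if $B$ contains $1'$, $3'$ and a rim node, since $b$, $w[b]$ and $w[\bar b]$ determine $w$.

\subsection{Every table is large}
We show that every tree decomposition of $P$ has a bag $B$ to which \eqref{eq.nu} applies, with $\nu(B)\ge6$. An entry on such a bag agrees with at most a fraction $q^{-425}$ of the special placements. Serving all of them then requires $\tau_0(H_q)\ge q^{425}$. We use the Helly property: pairwise intersecting subtrees of a tree have a common node.

\emph{Case 1: every rim node shares a bag with $o$.} By the Helly property, every rim edge also lies in a bag with $o$. So the bags containing $o$ induce a tree decomposition of the rim, and contain the triangles of some triangulation of the pentagon. Two of these triangles are triples of consecutive nodes, with non-adjacent centers. They cannot be $123$ and $234$. So one of them is $512$, $345$ or $451$, and these have $\nu=6,6,7$.

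\emph{Case 2: some rim node $u$ shares no bag with $o$.} Among the bags containing $o$, let $B$ be closest to those containing $u$. Then $B\setminus\{o\}$ meets every path from $u$ to $o$. Let $J$ be the component of $u$ in the rim minus $B$. The bag $B$ contains $v'$ for every $v\in J$, and every rim node outside $J$ that is adjacent to $J$.
\begin{itemize}
\item If $J=\{u\}$, then $B\supseteq\{o,u',u-1,u+1\}$. For $u=1,\dots,5$, this set has $\nu=7,7,8,7,8$.
\item If $2\le|J|\le4$, then $B$ contains $o$, two spoke nodes and a rim node. The exponents of the spoke nodes sum to at least $5$, and the rim node contributes at least $1$ more.
\item If $J$ is the whole rim, then $B$ contains all spoke nodes. The bags that meet the rim form a subtree, which intersects the subtree of each spoke node. By the Helly property, some bag contains all spoke nodes and a rim node. It has $\nu\ge15$.
\end{itemize}

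\subsection{A small lifting}
We list pairs $(B,y)$, close the list under restriction, and turn it into a lifting of $H_q^{(c)}$ as in the proof of Proposition~\ref{prop.table}. As there, it suffices to count, in a separate coordinate for each placement $x$ in $H_q$, the feature-preserving placements that project to $x$.

\emph{Placements that are not special.} Use the decomposition with two bags, one consisting of the spoke nodes and the hub, and the other of the spoke nodes and the rim. A restriction to the first bag is determined by $w,b_1,b_3$ and five private indices. It takes at most $q^{400+4+15}=N$ values. In the second bag, the strings $w[b_1]$ and $w[\bar b_3]$ agree wherever $b_1$ and $b_3$ differ. Given $b_1\ne b_3$, this pair of strings takes at most $2^{2r-r/4}=q^{350}$ values. So the restriction takes at most $q^{350+19+4+21}<N$ values. We list all these restrictions and apply \eqref{eq.dp}.

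\emph{Special placements.} List their restrictions to the five sets $\{o,u,u'\}$, and to the five sets obtained by adding $o$ to
\[
123,\quad 135,\quad 234,\quad 245,\quad 235.
\]
All ten sets have $\nu\le5$. By \eqref{eq.nu}, this adds $O(q^{424})$ entries.

Fix a special $x$, and a node $\tilde o$ in the fiber of $x(o)$ that has the feature of $o$. For each rim node $u$, define a $c\times c$ matrix $A_{u,u+1}$ indexed by the fibers of $x(u)$ and $x(u+1)$. Its entry $(i,j)$ is zero unless the node $i$ and the edge $ij$ have the features required by $P$. In that case, it is the number of nodes in the fiber of $x(u')$ that have the required feature and whose edges to $i$ and $\tilde o$ have the required features. These entries are computed on the cells for $\{o,u,u'\}$ and $\{o,u,u+1\}$. The desired count is
\[
\sum_{\tilde o}\mathrm{tr}(A_{51}A_{12}A_{23}A_{34}A_{45}).
\]
The entries of $A=A_{23}$ lie in $\{0,\dots,c\}$, so only finitely many matrices $A$ can occur. Choose one polynomial $\varphi$ with $\varphi(\mu)=1/\mu$ at every nonzero eigenvalue of every such $A^\top A$. Formula \eqref{eq.pinv} then evaluates each trace on the listed cells, with $\tilde o$ as an additional fixed index.

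Each listed entry contributes $O(1)$ cells and wires. The lifting therefore counts $P$ with $O(q^{424})$ cells and wires.\hfill$\square$

\end{document}
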